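# From a Significant Node to Its Leaves: The Exact Power of False Discovery Control on an Aggregation Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation-tree methods locate where two distributions differ by testing unions of small bins and reporting every bin in a significant union. We ask when any method can justify this last step if the effect in each bin is far below the noise level and the false discovery rate (FDR) over bins must be at most $\alpha$ for every configuration. We consider $s$ non-null binomial bins, arranged in segments of unknown position, with standardized effects $\mu U_i$, where $\mu\to0$ and $U_i\sim G$. We determine the exact limit of the minimax power. Once the segments can be located, the power climbs a staircase with heights $\min\{1,\alpha/\lambda_d\}$, where $\lambda_d$ is the Christoffel function of $G$ at zero. The $d$th rise occurs at $s\mu^{4d}\asymp1$, requires $2d$ cells per bin, and follows an explicit curve. A rule that is valid in finite samples approaches each step without knowing the signal, and a calibrated rule approaches the curves. Methods whose validity uses only the null distribution have asymptotic power at most $\alpha$ when $\mu^2\log s\to0$.

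**Keywords:** aggregation tree, false discovery rate, minimax power, Christoffel function, two-sample comparison

## 1. Introduction

A basic task in comparing two samples is to say where their distributions differ. In flow cytometry, for example, one looks for the ranges of a marker in which treated cells are more abundant than control cells. Pura, Chan and Xie (2019) proposed TEAM for this task. It cuts the pooled sample into $m$ bins of equal size, tests them, merges the survivors in pairs, and tests again. When a parent node is rejected, all its leaves are reported, and errors are counted on the leaves alone. This distinguishes TEAM from the scanning method of Soriano and Ma (2017), in which every window counts as a hypothesis.

A significant parent shows only that some of its leaves are non-null. Pura et al. close this gap by assuming that the standardized effects of adjacent leaves differ by $o(\sqrt{\log m})$. With a fixed number of layers, detectable effects have order $\sqrt{\log m}$, so the neighbours of a detectable leaf are non-null too. A deep tree, however, detects segments in which every effect tends to zero, and there the assumption says nothing. A segment with effect $\mu$ in every leaf has the same expected total as one with effect $10\mu$ in a tenth of its leaves. **When can any method pass from such a node to its leaves, and with what power?**

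Work on clustered signals does not settle this. Kou and Walther (2022) found detection boundaries for blocks with vanishing means. Cao and Wu (2022) located clusters under the assumption that signal and null stretches are both long. DART2 (Xie and Li, 2024) guards against mixed nodes by requiring each leaf to pass a threshold of its own. AdaPT and STAR (Lei and Fithian, 2018; Lei, Ramdas and Fithian, 2021) exploit structure and are valid in finite samples, but we show that they have only trivial power for polynomially small effects.

The closest results concern the proportion of nulls in a given population. Brennan, Vinayak and Jamieson (2020) showed, for two-point Gaussian mixtures, that estimating the non-null proportion within a constant factor takes order $\mu^{-4}$ observations. Kline and Walters (2019) bounded the null proportion in a binomial mixture through its finitely many identified moments. Carpentier and Verzelen (2019) derived rates for testing sparsity by the moment-matching method of Lepski, Nemirovski and Spokoiny (1999). We use moment bounds and moment matching as well, together with classical facts on Gauss quadrature (Szegő, 1975).

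Our main result, Theorem 3, gives the limiting optimal power itself. It covers every bounded distribution of positive effects, every bin size and segments of unknown position, and it includes the critical windows. The order $\mu^{-4}$ turns out to be the first of a sequence of thresholds. For uniformly distributed effects and $\alpha=0.05$, full power requires $s\mu^{16}\to\infty$ and at least eight cells per bin.

Section 2 sets up the model and Section 3 describes the procedures. Section 4 states the results, and Section 5 evaluates them in two examples. Section 6 discusses their scope. The proofs are in Appendix A.

## 2. Model

We use the model of Pura et al. Each of $m$ consecutive bins, or leaves, holds $n\ge1$ cells. The numbers of treated cells $X_i\sim\mathrm{Bin}(n,\theta_i)$ are independent. The overall treated fraction $\theta_0\in(0,1)$ is fixed and known, and leaf $i$ is null if $\theta_i\le\theta_0$. With $\sigma^2=\theta_0(1-\theta_0)$, put

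$$Z_i=\frac{X_i-n\theta_0}{\sigma\sqrt n},\qquad \mu_i=EZ_i=\frac{\sqrt n(\theta_i-\theta_0)}{\sigma}.$$

A procedure is a possibly randomized set $\mathcal R\subseteq\{1,\dots,m\}$. Its false discovery proportion (FDP) is the fraction of null leaves in $\mathcal R$, taken to be zero if $\mathcal R=\emptyset$. We call the procedure *valid* if

$$\mathrm{FDR}_{\theta}=E_\theta(\mathrm{FDP})\le\alpha\quad\text{for all }\theta\in[0,1]^m,$$

where $\alpha\in(0,1)$ is fixed.

Let $I_1,\dots,I_n$ be the treatment indicators in a bin, with sum $X$. For $0\le r\le n$ define the Krawtchouk polynomial

$$\psi_r(X)=n^{r/2}\binom nr^{-1}\sum_{|A|=r}\ \prod_{j\in A}\frac{I_j-\theta_0}{\sigma}. \tag{1}$$

Then $E\psi_r(X_i)=\mu_i^r$. We write $b_r=\binom nr n^{-r}$. Thus $r^{-r}\le b_r\le1/r!$ for $1\le r\le n$, and $b_r=0$ for $r>n$.

## 3. Screening and Certification on the Aggregation Tree

The procedures first select a candidate set and then bound the proportion of nulls in it. Each leaf is selected using other leaves only, as in cross-weighting (Ignatiadis and Huber, 2021).

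**Screening.** Fix an integer $J\ge3$ and form the folds $F_j=\{i:i\equiv j \bmod J\}$, with indices modulo $J$. The nodes of layer $\ell$ are the successive complete intervals of $Ju$ leaves, where $u=2^{\ell-1}$. A *group* $g$ is the intersection of a node with a fold. Its score is $\zeta_g=u^{-1/2}\sum_{i\in g}Z_i$.

Given a fold $j$ and a tuning $(\ell,B,a)$, consider all runs of $B$ consecutive nodes of layer $\ell$. Flag a run if the average of $\lfloor\zeta_g\rfloor$ over its groups outside $F_j\cup F_{j+1}$ is at least $(1-1/J)a\sqrt u$. Let $\hat S_j$ be the union of the flagged runs, and let $a_j$ be the value of $a$ used. The candidate set is

$$\mathcal C=\bigcup_j\mathcal C_j,\qquad \mathcal C_j=\hat S_j\cap F_j.$$

The *data-driven tuning* for fold $j$ minimizes $\sum_{i\in F_{j+1}}\{Z_i-a1(i\in\hat S_j)\}^2$. The minimum is over all layers, all $B\in\{J,\dots,2J\}$, and all integer powers $a$ of $1-1/J$ in $[1/m,1]$.

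**Certification.** Let $\mathcal Q_d$ be the set of polynomials $q(x)=\prod_{j=1}^d(1-w_jx)$ with all $w_j\ge0$, and write $q(x)^2=\sum_rc_r(q)x^r$. Since $q^2\ge1$ on $(-\infty,0]$, the proportion of nulls in $\mathcal C$ is at most

$$\bar y_q=\frac1{|\mathcal C|}\sum_j\sum_{i\in\mathcal C_j}q(\mu_i/a_j)^2. \tag{2}$$

We estimate this bound by

$$T_q=\frac1{|\mathcal C|}\sum_j\sum_{i\in\mathcal C_j}\sum_rc_r(q)\,a_j^{-r}\psi_r(X_i).$$

To allow for the estimation error, put $A_r=\max_{\theta_1}\mathrm{Var}\{\psi_r(X_1)\}\,E(1+Z_1^2)^{-r}$ and

$$\Delta_r=\frac{2J^3}{\alpha|\mathcal C|}\sum_ja_j^{-r}\Big\{A_r\sum_{i\in\mathcal C_j}(1+Z_i^2)^r\Big\}^{1/2}.$$

Both rules below reject either all of $\mathcal C$ or nothing. They reject nothing if $\mathcal C=\emptyset$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Algorithm 1: Adaptive rule.** The only tuning input is $J$.

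1. Form $\mathcal C$ with the data-driven tuning, and set $\bar d=\min\{J,\lfloor n/2\rfloor\}$.
2. Compute $\hat\rho=\inf_{q\in\mathcal Q_{\bar d}}\{T_q+\sum_{r=1}^{2\bar d}|c_r(q)|\Delta_r\}$.
3. Draw $\xi$ uniformly on $(0,1)$. Reject $\mathcal C$ if $\xi\hat\rho\le(1-1/J)\alpha$.

**Algorithm 2: Calibrated rule.** The inputs are $J$, a fixed tuning $(\ell,B,a)$, a polynomial $q\in\mathcal Q_d$ of exact degree $d$ with $1\le d\le n/2$, and $\omega>0$.

1. Form $\mathcal C$, and set $\hat\omega=c_{2d}(q)\,(|\mathcal C|a^{4d}b_{2d})^{-1/2}$.
2. Draw $\xi\sim N(0,1)$. Reject $\mathcal C$ if $\hat\omega\le\omega$ and $T_q+(\omega^2-\hat\omega^2)^{1/2}\xi\le t(\omega)$.

Here $t(\omega)=\inf_{x>\alpha}\{x+\omega\Phi^{-1}(\alpha/x)\}$. It is the largest number $t$ such that

$$x\,\Phi\{(t-x)/\omega\}\le\alpha\quad\text{for all real }x. \tag{3}$$

The function $t(\cdot)$ is finite and concave on $(0,\infty)$, hence continuous.

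## 4. Theoretical Properties

### 4.1. Conditions

The following conditions describe the signals at which power is measured. They are not needed for validity. Limits are taken as $m\to\infty$, and $n$ may vary arbitrarily with $m$.

**C1** The non-null set $S$ is a union of $K$ disjoint intervals, called segments, of $k$ leaves each. Its size $s=Kk$ satisfies $s\to\infty$ and $s\le m^{r_1}$ for a constant $r_1<1$.

**C2** For $i\in S$, $\mu_i=\mu U_i$, where $0<\mu\to0$. The $U_i$ are independent with a fixed distribution $G$ that has mean one, bounded support and $G\{(0,\infty)\}=1$. For $i\notin S$, $\mu_i$ is a nonrandom number in $[-r_2\mu,0]$, for a constant $r_2\ge0$.

**C3** $\liminf k\mu^2/\{2\log(m/s)\}>1$.

The power of a procedure is $E|\mathcal R\cap S|/s$. Let $\Pi^*$ be the supremum, over valid procedures, of the smallest power over all segment positions and null effects allowed by C1 and C2. Rejecting everything with probability $\alpha$ is valid, so $\Pi^*\ge\alpha$.

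Condition C3 is the usual threshold for scan statistics. Below it, the trivial procedure is asymptotically optimal.

**Proposition 1.** *Under C1 and C2, if $\limsup k\mu^2/\{2\log(m/s)\}<1$, then $\Pi^*\to\alpha$.*

### 4.2. Validity

**Theorem 1.**

*(a) Algorithm 1 is valid for all $m$, $n$ and $J$. If $\xi$ is replaced by $1$, then $P_\theta(\mathrm{FDP}>\alpha)\le\alpha/J$ for all $\theta$.*

*(b) In Algorithm 2, fix $J,q,\omega$ and let $a\to0$ and $\ell\to\infty$. Then $\limsup\sup_\theta\mathrm{FDR}_\theta\le\alpha$.*

The procedure in (b) becomes exactly valid if its output is kept with probability $\min\{1,\alpha/\sup_\theta\mathrm{FDR}_\theta\}$. This does not change its limiting power.

### 4.3. Optimal Power

For $d\ge0$, define

$$\lambda_d=\min\Big\{\int q^2\,dG:\ \deg q\le d,\ q(0)=1\Big\},\qquad \tau_d=(s\mu^{4d}b_{2d})^{1/2}.$$

The number $\lambda_d$ is the Christoffel function of $G$ at zero. We have $\lambda_0=1$. Also $\lambda_d\downarrow0$, as one sees from $q=(1-x/M)^d$ with $M$ a bound on the support. The condition $\tau_d\to\infty$ means that $n\ge2d$ eventually and $s\mu^{4d}\to\infty$. We read $\alpha/0$ as $\infty$.

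**Theorem 2.** *Assume C1–C3 and $\tau_d\to\infty$. For every sufficiently large fixed $J$, the power of Algorithm 1 has lower limit at least*

$$\min\{1,\alpha/\lambda_d\}-CJ^{-1/2},$$

*where $C$ does not depend on $J$.*

When $\lambda_{d-1}>0$, let $\pi_d$ be the monic polynomial of degree $d$ that is orthogonal under $G$ to all polynomials of lower degree. Put

$$v_d(\rho)=\pi_d(0)^2\,\frac{\lambda_{d-1}\,\rho}{\lambda_{d-1}-\rho}-\int\pi_d^2\,dG,\qquad0<\rho<\lambda_{d-1}. \tag{4}$$

Lemma 2 constructs a distribution that has mass $\rho$ at zero and shares its first $2d-1$ moments with $G$. Its moment of order $2d$ exceeds that of $G$ by $v_d(\rho)$.

**Theorem 3.** *Assume C1–C3, and let $d\ge1$ satisfy $\tau_{d-1}\to\infty$.*

*(a) If $\lambda_{d-1}\le\alpha$, then $\Pi^*\to1$.*

*(b) If $\lambda_{d-1}>\alpha$ and $\tau_d\to\tau\in[0,\infty)$, then*

$$\Pi^*\to\beta_d(\tau):=\inf_{\max(\alpha,\lambda_d)<\rho<\lambda_{d-1}}\Phi\big\{\Phi^{-1}(\alpha/\rho)+\tau\,v_d(\rho)\big\}. \tag{5}$$

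*The upper bound in (b) holds even for procedures that are told $S$.*

Since $\tau_0\to\infty$, every sequence satisfying C1–C3 has a subsequence covered by the theorem. The curve $\beta_d$ rises from $\alpha/\lambda_{d-1}$ at $\tau=0$ to $\min\{1,\alpha/\lambda_d\}$ as $\tau\to\infty$.

**Corollary 1.** *Assume C1–C3, and let $d^*=\min\{d:\lambda_d\le\alpha\}$.*

*(a) $\Pi^*\to1$ if and only if $n\ge2d^*$ eventually and $s\mu^{4d^*}\to\infty$.*

*(b) Suppose $\tau_{d^*}$ is bounded. If $\sup_\theta P_\theta(\mathrm{FDP}>\alpha+\epsilon)\to0$ for every $\epsilon>0$, then the power tends to zero.*

*(c) Each intermediate step is reached at a finite $\tau$. For $1\le d<d^*$, we have $\beta_d(\tau)=\alpha/\lambda_d$ if and only if*

$$\tau\ge\frac{\alpha\,(1-\lambda_d/\lambda_{d-1})^2}{\pi_d(0)^2\,\lambda_d^2\,\varphi\{\Phi^{-1}(\alpha/\lambda_d)\}}.$$

Part (b) concerns control of the FDP in probability, the type of guarantee sought for TEAM. The upper bounds use error control only at configurations with at most $s$ non-null leaves and $\max_i|\mu_i|=O(\mu)$. All such configurations satisfy the smoothness condition of Pura et al., so assuming that condition would not raise the power.

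### 4.4. Methods Calibrated by the Null Alone

Call a procedure *null-calibrated* if its FDR is at most $\alpha$ whenever the counts are independent and the null counts are binomial with $\theta_i\le\theta_0$, whatever the distributions of the other counts. The procedure of Benjamini and Hochberg (1995), AdaPT and STAR have this property when applied to randomized binomial $p$-values.

**Proposition 2.** *Under C1 and C2, if $\mu^2\log s\to0$, every null-calibrated procedure has power at most $\alpha+o(1)$.*

In this regime, all power above $\alpha$ comes from knowing that the non-null counts are binomial too.

## 5. Numerical Examples

The numbers below are evaluations of the limiting formulas at $\alpha=0.05$, under C1–C3.

**Constant effects.** If $G$ is the point mass at one, then $\lambda_1=0$ and $\pi_1(x)=x-1$. With $\tau^2=\lim s\mu^4(n-1)/(2n)$,

$$\Pi^*\to\inf_{\alpha<\rho<1}\Phi\Big\{\Phi^{-1}(\alpha/\rho)+\frac{\tau\rho}{1-\rho}\Big\}.$$

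| $\tau$ | 0 | 0.28 | 2.5 | 10.2 | 30.8 |
|---|---|---|---|---|---|
| limiting power | 0.05 | 0.16 | 0.48 | 0.87 | 0.998 |

For example, take one segment of length $s=\lfloor m^{1/10}\rfloor$ with $\mu=s^{-1/3}$. Its $z$-score is about $s^{1/6}$, so it is detected with probability tending to one. Yet no valid procedure has limiting power above $\alpha$ on its leaves.

**Uniform effects.** If $G$ is uniform on $(0,2)$, its orthonormal polynomials satisfy $p_j(0)^2=2j+1$. Hence $\lambda_d=1/\sum_{j\le d}p_j(0)^2=(d+1)^{-2}$. Take $n\ge8$ and $\mu=s^{-\kappa}$.

| $\kappa$ | $>1/4$ | $(1/8,1/4)$ | $(1/12,1/8)$ | $(1/16,1/12)$ | $(0,1/16)$ |
|---|---|---|---|---|---|
| limiting power | 0.05 | 0.20 | 0.45 | 0.80 | 1 |

Formula (5) gives the values at the endpoints. The step $0.20$ is reached at $\tau_1\approx1.61$.

## 6. Discussion

Locating a segment and certifying its leaves have different costs. Locating depends on the energy $k\mu^2$ of one segment. Certifying depends on $s\mu^{4d}$, pooled over all segments, and on the shape of $G$. The powers strictly between zero and one arise because the FDR is an expectation, which permits occasional large errors. Nie and Wu (2023) studied this phenomenon in the two-group model.

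The constants in Algorithm 1 were chosen for short proofs and would be very conservative in practice. Algorithm 2 is tuned to $k$, $\mu$, $G$ and $\tau$, and we make no claim of adaptivity inside the critical windows. We have not treated the boundary case $k\mu^2\sim2\log(m/s)$ or segments whose mean effect varies with position.

## Appendix A. Proofs of the Main Results

We write $P_0$ and $E_0$ for probability and expectation under $\mathrm{Bin}(n,\theta_0)$. "With high probability" means with probability tending to one. The arguments apply to arbitrary sequences of positions and null effects, so they are uniform in them.

**Lemma 1.** *Let $X\sim\mathrm{Bin}(n,\theta)$ have standardized effect $\nu$. Define $\chi_j$ by (1) with $\theta$ in place of $\theta_0$ in the numerators. Let $1\le r\le n$. Constants depend only on $r$ and $\theta_0$.*

*(a) $\psi_r=\sum_{j=0}^r\binom rj\nu^{r-j}\chi_j$. The $\chi_j$ are orthogonal, with $E\chi_j^2=\{\theta(1-\theta)/\sigma^2\}^j/b_j$. Moreover, $E\chi_r^4\le C$, $\mathrm{Var}\,\psi_r\le C(1+\nu^2)^{r-1}$ and $A_r\le C$.*

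*(b) The density of $X$ with respect to $P_0$ is $\sum_{j=0}^nb_j\nu^j\psi_j(X)$.*

*(c) For sums over any fixed nonempty set of leaves,*

$$E\Big[\big|\textstyle\sum_i\{\psi_r(X_i)-\mu_i^r\}\big|\big/\big\{\sum_i(1+Z_i^2)^r\big\}^{1/2}\Big]\le A_r^{1/2}.$$

*Proof.* (a) This is the decomposition of Hoeffding (1948). Write $I_j-\theta_0=(I_j-\theta)+\sigma\nu/\sqrt n$, expand (1), and use $\binom{n-j}{r-j}/\binom nr=\binom rj/\binom nj$. Products of centred indicators over distinct subsets are orthogonal, which gives the second moments and the variance bound.

In $E\chi_r^4$, a quadruple of subsets contributes only if each of its indices occurs at least twice. There are $O(n^{2r})$ such quadruples, and the normalizing factor is $O(n^{-2r})$. Finally, $(1+\nu^2)/(1+Z^2)\le2\{1+(Z-\nu)^2\}$, and $Z-\nu$ is sub-Gaussian uniformly in $n$ and $\theta$. Hence $A_r\le C$.

(b) The density is $\prod_j\{1+\nu(I_j-\theta_0)/(\sigma\sqrt n)\}$. Expand the product.

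(c) Let $V_i=\mathrm{Var}\,\psi_r(X_i)$ and $\hat V_i=(1+Z_i^2)^r$, with sums $V$ and $\hat V$. We may assume $V>0$. Jensen's inequality gives $V/\hat V\le\sum_i(V_i/V)(V_i/\hat V_i)$, so $E(V/\hat V)\le A_r$. Now apply the Cauchy–Schwarz inequality. ∎

Let $H$ be a fixed distribution with bounded support and mean one. A count with effect $\mu U$, $U\sim H$, has density $L_H$ with respect to $P_0$, and Lemma 1 gives

$$L_H=\sum_{r=0}^nb_r\mu^r\psi_r\int x^r\,dH,\qquad E_0(L_H-1-\mu Z)^2=O(\mu^4). \tag{A.1}$$

**Lemma 2.** *For every $d$, the minimum defining $\lambda_d$ is attained in $\mathcal Q_d$. If $\lambda:=\lambda_{d-1}>0$, then $\pi_d(0)\ne0$, and with $\eta=\int\pi_d^2dG/\pi_d(0)^2$ the following hold.*

*(a) $\lambda_d=\eta\lambda/(\eta+\lambda)$. For every real $y$, some $q\in\mathcal Q_d$ satisfies*

$$c_{2d}(q)=y^2/\pi_d(0)^2,\qquad\int q^2dG\le\eta y^2+\lambda(1-y)^2.$$

*(b) For $0<\rho<\lambda$, there is a finitely supported distribution $H$ on $[0,\infty)$ with $H\{0\}=\rho$, such that $\int x^rd(H-G)$ equals $0$ for $r<2d$ and $v_d(\rho)$ for $r=2d$.*

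*Proof.* Any $q$ with $q(0)=1$ and degree at most $d$ equals $\prod_{j=1}^d(1-w_jx)$ for complex $w_j$. Replacing each $w_j$ by $|w_j|$ does not increase $|q|$ on $[0,\infty)$ and preserves the modulus of the coefficient of $x^d$. This proves the first claim.

If $\lambda>0$, then $G$ has at least $d$ support points. So $\int f^2dG>0$ and $\int xf^2dG>0$ for every nonzero $f$ in the space $\mathcal P$ of polynomials of degree less than $d$. If $\pi_d=xf$, orthogonality would give $\int xf^2dG=0$. Thus $\pi_d(0)\ne0$.

(a) Write $q=y\pi_d/\pi_d(0)+f$ with $f\in\mathcal P$ and $f(0)=1-y$. The smallest value of $\int q^2dG$ over such $f$ is $\eta y^2+\lambda(1-y)^2$. The replacement above moves the minimizer into $\mathcal Q_d$. Minimizing over $y$ gives $\lambda_d$.

(b) Let $\mathcal L(f)=\int f\,dG-\rho f(0)$. On $\mathcal P$ we have $\mathcal L(f^2)\ge(1-\rho/\lambda)\int f^2dG$, so $\langle f,h\rangle=\mathcal L(fh)$ is an inner product. Define a symmetric operator $\mathsf M$ on $\mathcal P$ by $\langle\mathsf Mf,h\rangle=\mathcal L(xfh)$. It is positive definite, and $\mathsf M^j1=x^j$ for $j<d$. Therefore $\langle\mathsf M^r1,1\rangle=\mathcal L(x^r)$ for $r\le2d-1$.

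Let $H$ be $\rho\delta_0$ plus the spectral measure of $\mathsf M$ at the vector $1$. Then $H$ and $G$ have the same moments up to order $2d-1$.

Let $p$ be the monic characteristic polynomial of $\mathsf M$. It vanishes on the support of the spectral measure. Hence $\mathcal L(pf)=0$ for $f\in\mathcal P$, and

$$\int x^{2d}d(H-G)=\int p^2d(H-G)=-\mathcal L(p^2).$$

By this orthogonality, $p$ minimizes $\mathcal L(p^2)$ among monic polynomials of degree $d$. Writing these as $\pi_d+f$ with $f(0)=z$ gives

$$\mathcal L(p^2)=\min_z\Big[\int\pi_d^2dG+\lambda z^2-\rho\{\pi_d(0)+z\}^2\Big]=-v_d(\rho).\qquad∎$$

Call a fixed tuning *matched* if the node size $w=Ju$ satisfies $J+1\le k/w<2(J+1)$, the run length is $B=\lfloor k/w\rfloor-1$, and $(1-1/J)\mu\le a\le\mu$. Under C1–C3, $k\mu^2\to\infty$. So for large $m$ the data-driven search includes a matched tuning.

**Lemma 3.** *Assume C1–C3, fix a polynomial $q$ and a sufficiently large $J$, and use either a matched tuning or the data-driven tuning. With high probability,*

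$$|\mathcal C\triangle S|\le Cs/J,\qquad\max_j|a_j/\mu-1|\le CJ^{-1/2},\qquad\bar y_q\le\int q^2dG+CJ^{-1/2},$$

*where $C$ does not depend on $J$.*

*Proof.* a) *Matched tuning.* Fix $j$, and let $\bar Z$ be the mean of the $Z_i$ over the leaves of a run outside $F_j\cup F_{j+1}$. There are at least $(1-2/J)^2k$ such leaves, so $\bar Z$ has standard deviation $o(\mu)$. The run is flagged if $\bar Z\ge(1-1/J)\mu+u^{-1/2}$, where $u^{-1/2}=o(\mu)$. It is not flagged if $\bar Z<(1-2/J)\mu$.

Each segment contains a run covering all but $2k/J$ of its leaves, and this run is flagged with high probability. By Markov's inequality, $|S\setminus\hat S_j|\le2s/J+o_P(s)$.

For a run disjoint from $S$, Bernstein's inequality bounds the flagging probability by

$$\exp\{-(1-o(1))(1-2/J)^4k\mu^2/2\}\le(s/m)^{1+\epsilon}.$$

The last step holds for some $\epsilon>0$ when $J$ is large, by C3. Flagged runs of this kind therefore cover at most $Bm(s/m)^{1+\epsilon}=o(s)$ leaves in expectation.

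There are $O(K)$ runs meeting $S$, and each meets at most two segments. If more than a fraction $3/J$ of such a run lies outside $S$, then $E\bar Z\le(1-3/J+o(1))\mu$, so it is flagged with probability $o(1)$. The other runs lie within distance $3k/J$ of $S$. Altogether, $|\hat S_j\triangle S|\le8s/J+o_P(s)$.

The set $\hat S_j$ is a union of successive blocks of $J$ leaves, and $O(K)=o(s)$ blocks contain an endpoint of a segment. Hence, for any tuning and any fold $F$,

$$|(\hat S_j\triangle S)\cap F|=|\hat S_j\triangle S|/J+o(s). \tag{A.2}$$

Taking $F=F_j$ and summing over $j$ proves the first bound. The second holds by definition.

b) *Data-driven tuning.* Use the Euclidean norm on $F=F_{j+1}$. Let $f_0=\mu1_S$. Let $f^*$ and $\hat f$ be the vectors $a1_{\hat S_j}$ for a matched tuning and for the selected tuning. On $F$ we have $Z=f_0+h+e$, where $h_i=\mu_i1(i\notin S)$. The $e_i$ are independent, centred, uniformly sub-Gaussian, and independent of all candidate vectors. Since $\hat f$ minimizes the criterion,

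$$\|\hat f-f_0\|^2\le\|f^*-f_0\|^2+2\langle h,\hat f-f^*\rangle+2\langle e,\hat f-f^*\rangle.$$

Here $\langle h,\hat f\rangle\le0$. By part a) and (A.2), $\|f^*-f_0\|^2$ and $|\langle h,f^*\rangle|$ are at most $Cs\mu^2/J^2$ with high probability. There are $O(\log^2m)$ candidates, so the last term is at most $O_P(\sqrt{\log\log m})\|\hat f-f^*\|$. Since $s\mu^2$ is at least of order $\log m$, it follows that $\|\hat f-f_0\|^2\le Cs\mu^2/J^2$ with high probability. On the other hand,

$$\|\hat f-f_0\|^2=\mu^2|(S\setminus\hat S_j)\cap F|+(a_j-\mu)^2|S\cap\hat S_j\cap F|+a_j^2|(\hat S_j\setminus S)\cap F|.$$

Reading the three terms in order, for large $J$, we get $|(S\setminus\hat S_j)\cap F|\le Cs/J^2$, then $(a_j-\mu)^2\le C\mu^2/J$, and then $|(\hat S_j\setminus S)\cap F|\le Cs/J^2$. Equation (A.2) transfers these counts to $F_j$.

c) The first two bounds confine all $\mu_i/a_j$ to a fixed compact set, on which $q^2$ is bounded and Lipschitz. Hence $\bar y_q\le s^{-1}\sum_{i\in S}q(U_i)^2+CJ^{-1/2}$. Apply the law of large numbers. ∎

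**Lemma 4.** *In the setting of Theorem 1(b), one can construct a variable $W\sim N(0,1)$, independent of $(\mathcal C,\xi)$, such that on the event $\{\hat\omega\le\omega\}$,*

$$T_q=\bar y_q+\hat\omega W+(1+\bar y_q)\,o_P(1),\quad\text{uniformly in }\theta\in[0,1]^m.$$

*Proof.* Put $y_i=q(\mu_i/a)^2$ and $N=|\mathcal C|$. Since $q$ has exact degree $d$,

$$|\mu_i|\le Ca(1+y_i)^{1/(2d)}. \tag{A.3}$$

On $\{\hat\omega\le\omega\}$, the product $Na^{4d}$ is bounded away from zero.

a) *Reduction to null counts.* Generate each treatment indicator by comparing an independent uniform variable with $\theta_i$. Comparing the same variables with $\theta_0$ gives counts $X_i^0\sim P_0$. Let $Y_i=b_{2d}^{1/2}\psi_{2d}(X_i^0)$. These variables are independent, with mean zero, variance one and bounded fourth moments. Also $\mathrm{Cov}(Z_i,Y_i)=0$, because every product in $Y_i$ involves at least two cells.

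The covariance of two coupled indicators is $\sigma^2+O(|\theta_i-\theta_0|)$. Orthogonality of the products, as in Lemma 1, therefore gives $E\{\chi_{2d}-\psi_{2d}(X_i^0)\}^2\le C|\mu_i|$. Consider the centred variables

$$R_i=a^{2d}\Big\{\sum_rc_r(q)a^{-r}\psi_r(X_i)-y_i\Big\}-c_{2d}(q)\psi_{2d}(X_i^0).$$

By Lemma 1(a) and (A.3),

$$\mathrm{Var}\,R_i\le C(a^2+|\mu_i|+\mu_i^{4d-2})\le Ca(1+y_i)+Ca^{4d-2}(1+y_i)^{2-1/d}.$$

Since $2-1/d\ge1$, on $\{\hat\omega\le\omega\}$ we obtain

$$\frac{\sum_{i\in\mathcal C}\mathrm{Var}\,R_i}{N^2a^{4d}}\le C(1+\bar y_q)^2\Big(\frac a{Na^{4d}}+a^{-2}N^{-1/d}\Big)\le Ca(1+\bar y_q)^2.$$

The set $\mathcal C_j$ is determined by the other folds. Conditioning on those folds and applying Chebyshev's inequality, for each of the $J$ values of $j$, gives

$$T_q=\bar y_q+\hat\omega N^{-1/2}\sum_{i\in\mathcal C}Y_i+(1+\bar y_q)o_P(1). \tag{A.4}$$

b) *Decoupling from the selection.* For a group $g$, put $Y_g=u^{-1/2}\sum_{i\in g}Y_i$ and $\nu_g=u^{-1}\sum_{i\in g}|\mu_i|$. Define $W_g$ by letting $\Phi(W_g)$ be the randomized probability integral transform of $Y_g$, conditionally on $\lfloor\zeta_g\rfloor$. Use independent randomization for different groups. The $W_g$ are then independent standard normal variables, jointly independent of all the rounded scores.

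We claim that $E(Y_g-W_g)^2\to0$ along any sequence with $u\to\infty$ and $\nu_g\to0$. By Lyapunov's theorem, $(\zeta_g-E\zeta_g,Y_g)$ converges in distribution to a standard bivariate normal vector. Pass to a subsequence along which the fractional part of $E\zeta_g$ converges. Then $\lfloor\zeta_g\rfloor-\lfloor E\zeta_g\rfloor$ and $Y_g$ converge jointly to independent limits, and the first limit charges every integer. Given each value of the first variable, the conditional distribution function of $Y_g$ thus converges uniformly to $\Phi$. So $Y_g-W_g\to0$ in probability, and the fourth-moment bounds prove the claim.

Consequently, for every $\epsilon>0$ there is $C_\epsilon$ such that $E(Y_g-W_g)^2\le\epsilon+C_\epsilon\nu_g$ for all large $u$ and all $\theta$. By (A.3),

$$\sum_{g\subseteq\mathcal C}u\,E(Y_g-W_g)^2\le(\epsilon+CC_\epsilon a)N(1+\bar y_q).$$

Condition fold by fold as in part a). Since $\epsilon$ is arbitrary, we may replace $N^{-1/2}\sum_{i\in\mathcal C}Y_i$ in (A.4) by $W=(u/N)^{1/2}\sum_{g\subseteq\mathcal C}W_g$. The set $\mathcal C$ is a union of groups determined by the rounded scores, so $W$ is standard normal given $\mathcal C$. If $\mathcal C=\emptyset$, take any independent standard normal $W$. ∎

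**Lemma 5.** *Under a law $P'$, let the leaves be independent and let those outside $S$ be null. Let each leaf of $S$ be null with distribution $P_0$ with probability $\rho$, and non-null otherwise. Suppose that its marginal density $L'$ with respect to $P_0$ satisfies $E_0|L'-1|\to0$, and that $s\to\infty$. Then, for every procedure and every $\epsilon>0$,*

$$\mathrm{FDP}\ge\rho-o_{P'}(1)\quad\text{on }\{|\mathcal R|\ge\epsilon s\}.$$

*In particular, $E'(\mathrm{FDP})\le\alpha$ implies $\limsup P'(|\mathcal R|\ge\epsilon s)\le\alpha/\rho$.*

*Proof.* Given the counts and $\mathcal R$, the leaves of $S$ are independently null with probabilities $p_i=\rho/L'(X_i)$. We have $E'|p_i-\rho|=\rho E_0|1-L'|\to0$. The number of nulls in $\mathcal R\cap S$ is therefore

$$\sum_{i\in\mathcal R\cap S}p_i+O_{P'}(\sqrt s)=\rho|\mathcal R\cap S|+o_{P'}(s).$$

All other rejected leaves are null. ∎

**Proof of Proposition 1.** Set the null effects to zero and let $N=\lfloor m/s\rfloor$. Form $K$ disjoint zones, each consisting of $N$ slots of length $k$. In each zone, independently, place one segment in a uniformly chosen slot. Choose $\epsilon\in(0,1/2)$ such that $k\mu^2/2\le(1-2\epsilon)\log N$ eventually.

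Write $x^{1+\epsilon}=1+(1+\epsilon)(x-1)+(x-1)^2h(x)$. The function $h$ is bounded and continuous on $[0,\infty)$, with $h(1)=\epsilon(1+\epsilon)/2$. By (A.1), $(L_G-1)^2/\mu^2$ is uniformly integrable with mean tending to one. Thus

$$E_0L_G^{1+\epsilon}=1+(1+o(1))\,\epsilon(1+\epsilon)\mu^2/2.$$

Fix $M>1$ and a zone. Let $x_v$ be the fraction of slot $v$ that is rejected, but set all $x_v=0$ if the zone has more than $M^2k$ rejections. Then $\sum_vx_v\le M^2$. Let $Q$ be the law in which this zone is null and the other zones are as above. Let $\Lambda_v$ be the product of the $L_G(X_i)$ over slot $v$. Splitting at $\Lambda_v=N^{1-\epsilon}$, the expectation of $x_v$ at the true slot is

$$\frac1N\sum_vE_Q(\Lambda_vx_v)\le M^2N^{-\epsilon}+N^{-\epsilon(1-\epsilon)}\big(E_0L_G^{1+\epsilon}\big)^k.$$

This tends to zero, because $(1+\epsilon)(1-2\epsilon)<1-\epsilon$.

If $|\mathcal R|\le Ms$, at most $K/M$ zones have more than $M^2k$ rejections. Validity gives $P(|\mathcal R|>Ms)\le\alpha/(1-1/M)$. So the average power is at most $\alpha/(1-1/M)+1/M+o(1)$. Let $M\to\infty$. ∎

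**Proof of Theorem 1.** a) The pair $(\mathcal C_j,a_j)$ does not depend on the counts in $F_j$. Apply Lemma 1(c) conditionally, then Markov's inequality and a union bound over the at most $2J^2$ pairs $(j,r)$. Outside an event of probability at most $\alpha/J$,

$$|T_q-\bar y_q|\le\sum_{r\ge1}|c_r(q)|\Delta_r\quad\text{for all }q\in\mathcal Q_{\bar d}.$$

By (2), the null proportion of $\mathcal C$ is then at most $\hat\rho$. For such data, the expectation of the FDP over $\xi$ is at most $(1-1/J)\alpha$. When $\xi=1$, the FDP itself obeys this bound. Both claims follow.

b) Fix $\epsilon\in(0,1)$ and put $x=(1-\epsilon)\bar y_q-\epsilon$. By Lemma 4, outside an event of uniformly vanishing probability, rejection implies

$$x+\hat\omega W+(\omega^2-\hat\omega^2)^{1/2}\xi\le t(\omega).$$

Given $\mathcal C$, this inequality has probability $\Phi\{(t(\omega)-x)/\omega\}$. The null proportion of $\mathcal C$ is at most $\bar y_q=(x+\epsilon)/(1-\epsilon)$. By (3), $\sup_\theta\mathrm{FDR}_\theta\le(\alpha+\epsilon)/(1-\epsilon)+o(1)$. ∎

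**Proof of Theorem 2.** Take $J\ge d$, so that $\bar d\ge d$ eventually. Let $q\in\mathcal Q_d$ attain $\lambda_d$. Condition on the effects and, for each $j$, on the other folds. Lemmas 1 and 3 give

$$\Delta_r=O_P(s^{-1/2}\mu^{-r})\quad(1\le r\le2d),\qquad T_q-\bar y_q=O_P(s^{-1/2}\mu^{-2d}).$$

These terms vanish because $\tau_d\to\infty$. By Lemma 3, with high probability $\hat\rho\le\lambda_d+CJ^{-1/2}$ and $|\mathcal C\cap S|\ge(1-C/J)s$. The lower limit of the power is thus at least

$$(1-C/J)\min\Big\{1,\frac{(1-1/J)\alpha}{\lambda_d+CJ^{-1/2}}\Big\}.\qquad∎$$

**Proof of Theorem 3.** Part (a) follows from Theorem 2, applied with $d-1$, by letting $J\to\infty$. So does the lower bound in (b) when $\tau=0$. For the rest, write $\lambda=\lambda_{d-1}>\alpha$.

a) *Upper bound.* Fix $\rho$ in the range of (5), and take $H$ from Lemma 2(b). Let $P$ be the law in C2, and let $P'$ be the same law with $H$ in place of $G$. By (A.1) and Lemma 5, every valid procedure satisfies

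$$\limsup P'(|\mathcal R|\ge\epsilon s)\le\alpha/\rho. \tag{A.5}$$

If $n<2d$, then $L_H=L_G$ and the counts have the same distribution under both laws. Otherwise put $Y=b_{2d}^{1/2}\psi_{2d}$ and $\delta=\tau v_d(\rho)\ge0$. Since $s\mu^{4d}=O(1)$, the expansion (A.1) gives

$$E_0\{\sqrt s(L_H-L_G)-\tau_dv_d(\rho)Y\}^2=O(s\mu^{4d+2})\to0.$$

As $E_0Y^4$ is bounded, $s(L_H-L_G)^2$ is uniformly integrable under $P_0$, with mean tending to $\delta^2$.

The variables $D_i=L_G(X_i)/L_H(X_i)-1$, $i\in S$, are independent and centred under $P'$. We have $L_H\ge\rho$, and $L_H\to1$ in $P_0$-probability. Therefore

$$sE'D_i^2=E_0\{s(L_H-L_G)^2/L_H\}\to\delta^2,\qquad sE'\{D_i^21(|D_i|>x)\}\to0\quad(x>0).$$

By Lindeberg's theorem and a Taylor expansion, the log likelihood ratio $\sum_{i\in S}\log(1+D_i)$ converges under $P'$ to $N(-\delta^2/2,\delta^2)$. By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), it converges under $P$ to $N(\delta^2/2,\delta^2)$. The Neyman–Pearson lemma then shows, for $x\in(0,1)$ and events $\mathcal E$ determined by the counts and independent randomization, that

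$$\limsup P'(\mathcal E)\le x\quad\Longrightarrow\quad\limsup P(\mathcal E)\le\Phi\{\Phi^{-1}(x)+\delta\}. \tag{A.6}$$

The power is at most $\epsilon+P(|\mathcal R|\ge\epsilon s)$. Combine (A.5) and (A.6), let $\epsilon\to0$, and take the infimum over $\rho$. The set $S$ was fixed throughout.

b) *Choice of the certificate when $\tau>0$.* For $\rho>\alpha$, put

$$z(\rho)=\Phi^{-1}(\alpha/\rho),\qquad\gamma(\rho)=-z'(\rho)=\frac{\alpha}{\rho^2\varphi\{z(\rho)\}}.$$

The function $x\mapsto x\Phi\{z(\rho)-\gamma(\rho)(x-\rho)\}$ is log-concave on $(0,\infty)$. It is stationary at $x=\rho$, where it equals $\alpha$. Hence

$$x\,\Phi\{z(\rho)-\gamma(\rho)(x-\rho)\}\le\alpha\quad\text{for all }x. \tag{A.7}$$

Let $F=z+\tau v_d$. It tends to infinity as $\rho\downarrow\alpha$ and as $\rho\uparrow\lambda$. So it has a minimizer $\rho$ on $[\lambda_d,\lambda)\cap(\alpha,\lambda)$, and $\beta_d(\tau)=\Phi\{F(\rho)\}$. At this point $F'(\rho)\ge0$. Equality holds unless $\rho=\lambda_d$, in which case $v_d(\rho)=0$.

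Write $z$ and $\gamma$ for the values at this $\rho$. Take $q$ from Lemma 2(a) with $y=1-\rho/\lambda>0$, and put $c=c_{2d}(q)=y^2/\pi_d(0)^2$. Then $v_d'(\rho)=1/c$, so $F'(\rho)=\tau/c-\gamma$. The optimality conditions become

$$c/\tau\le1/\gamma,\qquad\gamma c\,v_d(\rho)=\tau v_d(\rho). \tag{A.8}$$

Moreover,

$$\rho-\int q^2dG\ge\rho y-\eta y^2=c\,v_d(\rho).$$

By (3) and (A.7), $t(1/\gamma)\ge\rho+z/\gamma$. Together these give

$$\gamma\Big\{t(1/\gamma)-\int q^2dG\Big\}\ge z+\tau v_d(\rho)=F(\rho). \tag{A.9}$$

c) *Lower bound.* Run Algorithm 2 with this $q$, the matched tuning with $a=\mu$, and $\omega=(1+J^{-1/2})/\gamma$. Make it exactly valid as described after Theorem 1. Here $\hat\omega=(c/\tau_d)(s/|\mathcal C|)^{1/2}$. For large $J$, Lemma 3 and (A.8) show that $\hat\omega\le\omega$ with high probability. Apply Lemma 4 conditionally on the effects, and then Lemma 3. The lower limit of the power is at least

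$$(1-C/J)\,\Phi\Big[\Big\{t(\omega)-\int q^2dG-CJ^{-1/2}\Big\}\Big/\omega\Big].$$

Let $J\to\infty$. Continuity of $t(\cdot)$ and (A.9) give $\liminf\Pi^*\ge\beta_d(\tau)$. ∎

**Proof of Corollary 1.** Sufficiency in (a) is Theorem 3(a). If $\tau_{d^*}$ is bounded along a subsequence, then along a further subsequence Theorem 3(b) applies with some $d\le d^*$. Since $\beta_d(\tau)<1$, this proves necessity.

For (b), work along such a further subsequence, with $P'$ as in the preceding proof. Since $\rho>\alpha$, Lemma 5 and the assumed FDP control give $P'(|\mathcal R|\ge\epsilon s)\to0$. Letting $x\downarrow0$ in (A.6) gives $P(|\mathcal R|\ge\epsilon s)\to0$ for every $\epsilon>0$.

For (c), inequality (A.7) says that $z$ lies above its tangent lines, so $z$ is convex. The function $v_d$ is also convex. Thus $F$ is minimized at $\lambda_d$ exactly when $F'(\lambda_d)\ge0$, which is the stated inequality. ∎

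**Proof of Proposition 2.** Fix $\rho\in(0,1)$. Apply Jensen's inequality to the product formula in the proof of Lemma 1(b), and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives $\log L_G\ge\mu Z-C\mu^2$ for large $m$. By Hoeffding's inequality, for some $c>0$,

$$e:=E_0(\rho-L_G)_+\le P_0(L_G<\rho)\le\exp(-c/\mu^2)=o(1/s).$$

Define the density

$$L'=\rho+(1-\rho)\frac{(L_G-\rho)_+}{1-\rho+e}.$$

It describes a leaf that is null with probability $\rho$ and otherwise follows another distribution on $\{0,\dots,n\}$. Moreover, $E_0|L'-L_G|\le2e$.

Give every leaf of $S$ this law. The joint distribution of the counts changes by at most $se\to0$ in total variation. A null-calibrated procedure has FDR at most $\alpha$ under the new law. By Lemma 5, its power under C2 is therefore at most $\epsilon+\alpha/\rho+o(1)$. Let $\epsilon\to0$ and $\rho\to1$. ∎
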